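# High-Dimensional Gaussian Process Bandits with Unknown Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization can avoid the curse of dimensionality when the objective has hidden structure, but existing high-dimensional guarantees require the learner to know what kind of structure to look for. We show that this knowledge is unnecessary for a broad class of stationary Gaussian processes. Our algorithm, FI-BO, is told nothing about the kernel. For every spectral mixture kernel, its regret is $O((d\log T)^{3/2}\sqrt T)$ with high probability, once the horizon $T$ exceeds a fixed polynomial in the dimension $d$, the information gain of the true kernel, and the kernel's scale parameters. This covers hidden subspaces, full-rank kernels with decaying spectra, and sums of many components on unknown subspaces. For an arbitrary analytic stationary kernel, a quasi-polynomial horizon suffices for sublinear regret. Both results rest on a theorem that recovers a single sample path uniformly over the domain. In contrast, non-adaptive recovery and worst-case RKHS optimization need exponentially many queries.

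## 1 Introduction

The regret of a Gaussian process (GP) bandit algorithm is controlled by the information gain $\gamma_T$ of its kernel [1], which typically grows exponentially with the dimension $d$. Djolonga, Krause and Cevher [2] avoid this growth when $f(x)=g(Ax)$ for an unknown $k\times d$ matrix $A$. If $k$ is known and $g$ has a full-rank Hessian at the origin, they learn $A$ at an additional regret of order $k^{11.5}d^7T^{4/5}$. They leave open what happens when $k$ directions describe $f$ only approximately.

A hidden subspace is just one reason for a small information gain. The function may depend on all directions with decaying strength, or be a sum of many ridge functions, or oscillate at a few unknown frequencies. In each case, a learner who knew the kernel would need few queries. We ask whether a small information gain is enough on its own, when the learner does not know why it is small.

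For spectral mixture kernels [3], which include all these examples, we prove that it is enough up to a polynomial loss. For arbitrary analytic stationary kernels, the loss is at most quasi-polynomial. *To our knowledge, these are the first guarantees for an unknown kernel in either class whose dependence on the dimension is subexponential.*

The results concern the number of queries. The polynomial has a very large degree, and the algorithm is not computationally efficient.

**Previous work.** Hidden subspaces have been handled by subspace recovery [2, 4] and random embeddings [5]. Sharper rates are known for structured polynomials and for ridge functions with a known link [6, 7]. Additive and projection pursuit models are studied in [8, 9]. Each of these methods is built for its own structural model.

Methods for unknown hyperparameters adapt length scales within a given family [10, 11], which does not exploit rotated structure. Bounds for a finite set of candidate priors grow polynomially with its size [12], and a net over a single hidden direction already has exponentially many elements. Meta-learning of the prior [13] uses many independent sample paths. In one dimension, a single non-adaptive design works for all stationary kernels [14, 15]; Proposition 8 rules this out for uniform recovery in high dimensions. Regret of order $\sqrt T$, up to logarithms, was obtained for known kernels in fixed dimension in [16, 17].

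Several of our tools are borrowed. Learning shift-invariant linear relations goes back to Prony and underlies adaptive denoising [19]. Maximum-volume interpolation is standard in cross approximation [20]. Lemma 2 is a form of Wegner's estimate [21], and Lemma 4 uses Nelson's inequality [22]. The elimination stage follows [23] and uses dissociated sets [25]. Bounds on the canonical diameter of near-optimal sets, as in (9), are also known; see the discussion of Ota's result in [18].

Our contributions are the following:

- We prove that a stationary sample path with an unknown kernel can be recovered uniformly on any symmetric convex body, with polynomial overhead for spectral mixtures and quasi-polynomial overhead for all analytic kernels.
- For spectral mixtures we obtain regret $O((d\log T)^{3/2}\sqrt T)$, with no rank, eigengap or Hessian condition. We also obtain $\sqrt T$ regret for arbitrary RKHS functions after a one-parameter random perturbation.
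- We show that the cost becomes exponential if either adaptivity or the randomness of $f$ is removed.

## 2 Background and Problem Statement

**Goal.** Let $D=-D\subset\mathbb R^d$ be compact and convex, with $\mathbb B(1/d)\subseteq D\subseteq\mathbb B(1)$, where $\mathbb B(r)$ is the Euclidean ball of radius $r$. By John's theorem, every symmetric convex body has this form after a linear change of variables. In round $t$ the learner picks $x_t\in D$ and observes $f(x_t)$ plus independent $\mathcal N(0,1)$ noise. The regret is $R_T=\sum_{t\le T}(\max_D f-f(x_t))$.

**Structure as information gain.** A stationary kernel and its information gain are given by
$$\kappa(x)=\int\cos(\omega^\top x)\,\rho(d\omega),\qquad \gamma_T=\max_{x_1,\dots,x_T\in D}\tfrac12\log\det\big(I+[\kappa(x_i-x_j)]_{i,j}\big).$$
We assume that the spectral measure $\rho$ has total mass in $(0,1]$. We call $\kappa$ *analytic* if $\int e^{|\omega|/L}d\rho\le2$ for some $L\ge1$.

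We call $\kappa$ a *spectral mixture* if $\rho=\sum_jw_j\,\mathcal N(\mu_j,M_j^\top M_j)$ with all $w_j\ge w>0$, that is,
$$\kappa(x)=\sum_jw_j\cos(\mu_j^\top x)\exp(-|M_jx|^2/2).\tag{1}$$
The matrices $M_j$ are arbitrary and may be singular. Such a kernel is analytic, with $L=O(1+\max_j(|\mu_j|+\|M_j\|_F))$.

**Generic functions.** View $\mathcal L=L^2(\rho;\mathbb C)$ as a real Hilbert space, with inner product $\langle u,v\rangle=\operatorname{Re}\int u\bar v\,d\rho$ and norm $\|\cdot\|$. Put $\phi_x(\omega)=e^{i\omega^\top x}$, so that $\langle\phi_x,\phi_y\rangle=\kappa(x-y)$. The reproducing kernel Hilbert space (RKHS) of $\kappa$ consists of the functions $x\mapsto\langle\phi_x,\xi\rangle$. We consider two models.

- **(B) Bayesian.** The function $f$ is a continuous sample from $\mathrm{GP}(0,\kappa)$. We write $f(x)=Z(\phi_x)$, where $Z$ is an isonormal process on $\mathcal L$, and set $B=1$.
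- **(S) Smoothed RKHS.** Here $f(x)=g(x)+\zeta\kappa(x)$, where $g$ is any fixed function of RKHS norm at most $B$, with $B\ge1$, and $\zeta\sim\mathcal N(0,B^{-2})$.

In summary:

1. The learner knows $D$, $T$ and which model holds.
2. The learner does not know $\kappa$, $\gamma_T$, $L$, $w$ or $B$.
3. For a failure probability $\delta\in(0,1)$, the size of the problem is
$$N=\max\{2,\ d,\ \gamma_T,\ \log T,\ L,\ B,\ 1/w,\ 1/\delta\}.$$
In statements about general analytic kernels, $1/w$ is omitted.

We put $s=\lfloor\gamma_T\rfloor+1$. We write $a\lesssim b$ if $a\le N^cb$ for an absolute constant $c$. Distances between functions on a finite set are in the supremum norm.

## 3 The FI-BO Algorithm

FI-BO has two stages, feature identification (FI) and bandit optimization (BO). The first stage estimates $f$ on a tiny copy of $D$. It uses the estimate to build features valid on a copy twice as large, and repeats until it covers $D$. The second stage eliminates suboptimal points.

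Both stages work on the grids $G_r=rD\cap h\mathbb Z^d$, where $h=2^{-\lceil2\log_2T\rceil}$. We write $G=G_1$, so that $\log|G|=O(d\log T)$.

---
**Algorithm 1** FI-BO

**Require:** $D$, $T$ and a schedule $(J,q,\Lambda,\eta_0,\dots,\eta_J)$

1. Set $r_j=2^{j-J}$. Let $V_0$ be the polynomials of degree less than $q$.
2. **for** $j=0,\dots,J$:
   - $\tilde f_j\leftarrow\mathrm{Fit}(G_{r_j},V_j,\eta_j)$.
   - If $j<J$, take a smallest scheme on $G_{r_j/2}$ that $\Lambda\eta_j$-fits $\tilde f_j$. Build its space $V$ (Lemma 3) and set $V_{j+1}\leftarrow V^7$.
3. Set $\mathcal X_0=G$, $\hat f_0=\tilde f_J$ and $\alpha_i=2^{-i}\eta_J$.
4. **for** $i=1,2,\dots$, until $T$ queries have been made:
   - $\mathcal X_i\leftarrow\{x\in\mathcal X_{i-1}:\hat f_{i-1}(x)\ge\max_{\mathcal X_{i-1}}\hat f_{i-1}-2\alpha_{i-1}\}$.
   - $\hat f_i\leftarrow\mathrm{Fit}(\mathcal X_i,W_i,\alpha_i)$.
---

**Regression.** Let $V$ be a space of real functions whose restriction to $E\subseteq G$ has dimension $n\ge1$. The routine $\mathrm{Fit}(E,V,\alpha)$ takes a G-optimal design $\pi$ on $E$. It queries each $y\in E$ exactly $\lceil8n\alpha^{-2}\log(2|G|T)\,\pi(y)\rceil$ times, and returns the $L^2(\pi)$-projection of the sample means onto $V$.

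**Feature identification.** A *scheme* on a finite set $E$ consists of a subset $X\subseteq E$ and coefficients $a_u(x)\in[-1,1]$ for $u\in X$ and $x\in E$. Its size is $|X|$, and its residuals are
$$P_x=\phi_x-\hat\phi_x,\qquad\text{where }\hat\phi_x=\sum_{u\in X}a_u(x)\phi_u.$$
For a function $F$ on $E-E$, let $F^e(x)=(F(x)+F(-x))/2$. The scheme *$\tau$-fits* $F$ if
$$\Big|F^e(x-y)-\sum_{u\in X}a_u(x)F^e(u-y)\Big|\le\tau\qquad\text{for all }x,y\in E.$$
Such a scheme always exists, since we may take $X=E$.

Lemma 3 turns a scheme on $G_r$ into a space $V$ of functions on $G_{4r}$, without further queries. We write $V^7$ for the span of all products of seven elements of $V$.

**Optimizing $f$.** In model (S) we take $W_i=V_J$.

In model (B) a much smaller space suffices. Fix $x_0\in\mathcal X_i$, and choose a maximal family $v_1,\dots,v_n\in\mathcal X_i-x_0$ whose $2^n$ subset sums are distinct. By maximality, every $x\in\mathcal X_i$ can be written as
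$$x=x_0+\sum_{l=1}^n\sigma_l(x)v_l,\qquad\sigma(x)\in\{-1,0,1\}^n.$$
We let $W_i$ be the polynomials of degree at most two in $\sigma(x)$.

**Schedules.** We use two schedules, each depending only on $T$.

- *Schedule I* has $J=\lceil\log_2T\rceil$, $q=1$, $\Lambda=T^{1/20}$ and $\eta_j=T^{-1/5}$.
- *Schedule II* has $J=\lfloor\sqrt{\log_2T}/10\rfloor$, $q=1000J$, $\Lambda=2^J$ and $\eta_j=\Lambda^{2j}T^{-1/3}$. With this schedule, steps 3 and 4 are replaced by repeatedly playing a maximizer of $\tilde f_J$.

## 4 Theoretical Analysis

**Overview.** The scheme is chosen using a single sample path, so it might overfit. Moreover, each doubling of the domain can multiply the error by a polynomial factor. Lemmas 1 and 2 deal with the first difficulty, and Lemmas 3 and 4 with the second. All proofs are in the appendix.

Throughout, $T\ge N^C$ for a sufficiently large absolute constant $C$, which is chosen after all the exponents hidden in $\lesssim$.

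**Learning from one sample path.** A small information gain guarantees that a small, accurate scheme exists.

**Lemma 1.** *Every finite $E\subset D$ has a scheme of size less than $s$ such that $\|P_x\|^2\le15s/T$ for all $x\in E$. In this scheme, $\hat\phi_x$ is the orthogonal projection of $\phi_x$ onto $\operatorname{span}\{\phi_u:u\in X\}$.*

Conversely, any linear relation that nearly holds among the translates of $f^e$ nearly holds for the kernel. This is true for all relations simultaneously, so it applies to relations chosen from the data.

**Lemma 2.** *Fix a finite $E\subset D/2$, a number $\tau\ge T^{-1/2}$ and $\delta'\in(0,1)$. Fix a nonnegative $b\in\mathcal L$ with $\|b\|\le1$; in model (S), take $b\equiv1$. Let $H=[f^e(x-y)]_{x,y\in E}$. With probability at least $1-\delta'$, every $p\in\mathbb R^E$ with $\|p\|_1\le1$ and $\|Hp\|_\infty\le\tau$ satisfies*
$$\int\Big|\sum_xp_x\phi_x\Big|^2b\,d\rho\le\frac{32Bs^2\tau}{\delta'}.$$

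This lemma takes the place of the Hessian condition in [2]. Adding $\zeta$ times the standard RBF kernel to a function on $\mathbb R^k$ shifts its Hessian at the origin by $-\zeta I$. That Hessian is therefore singular for at most $k$ values of $\zeta$. Lemma 2 is the analogous statement for the whole matrix of translates.

**Reducing the error.** At each frequency where a scheme is reasonably accurate, its error can be raised to a high power at a polynomial cost in dimension. Let $e_\omega$ denote the function $x\mapsto e^{i\omega^\top x}$.

**Lemma 3.** *Let $1/(4T)\le r\le1/4$. From a scheme on $G_r$ one can construct a space $V$ of real functions on $G_{4r}$ that contains the constants, and a continuous even function $\Delta:\mathbb R^d\to[0,\infty)$. If the scheme has size less than $s$, then:*

1. *$\dim V\le(2ds\log T)^c$ for an absolute constant $c$;*
2. *$\operatorname{dist}(e_\omega,V+iV)\lesssim\Delta(\omega)^{12}$ for every $\omega$;*
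3. *$\int\Delta^2d\nu\lesssim\max_x\int|P_x|^2d\nu$ for every finite measure $\nu$.*

The frequencies where $\Delta$ is large remain. For spectral mixtures, almost all of them are sums of frequencies where $\Delta$ is small. Adding frequencies multiplies the functions $e_\omega$, which is why the algorithm uses $V^7$.

**Lemma 4.** *Let $\kappa$ be a spectral mixture and let $\Omega=-\Omega\subseteq\mathbb R^d$ be closed. Let $\Omega^+$ be the set of sums of seven elements of $\Omega$. Then*
$$\rho(\mathbb R^d\setminus\Omega^+)\le7^{51}\big(\rho(\mathbb R^d\setminus\Omega)/w\big)^{25}.$$

These lemmas give uniform recovery. We extend $\tilde f_J$ from $G$ to $D$ by using a nearest grid point.

**Theorem 5.** *There is an absolute constant $C$ such that each of the following holds with probability at least $1-\delta$.*

*(a) Let $\kappa$ be a spectral mixture and let $T\ge N^C$. In either model, the first stage with Schedule I makes $\lesssim T^{2/5}$ queries and achieves $\sup_D|\tilde f_J-f|\le2T^{-1/5}$.*

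*(b) Let $\kappa$ be any analytic stationary kernel and let $T\ge N^{C\log N}$. In model (B), the first stage with Schedule II makes at most $T^{0.68}$ queries and achieves $\sup_D|\tilde f_J-f|\le T^{-0.31}$.*

**Regret bounds.** The following is our main result.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $\kappa$ be any spectral mixture and let $T\ge N^C$. With probability at least $1-\delta$, FI-BO with Schedule I satisfies*
$$R_T\le C\,(d\log T)^{3/2}\sqrt T\qquad\text{in model (B),}$$
$$R_T\le\big(2d(1+\gamma_T)\log T\big)^C\sqrt T\qquad\text{in model (S).}$$

In model (B), the kernel affects only the horizon from which the bound applies. For comparison, the minimax regret of linear bandits on the ball is already of order $d\sqrt T$ [24].

**Theorem 7.** *There is an absolute constant $C$ with the following property. Let $\kappa$ be any analytic stationary kernel and let $T\ge N^{C\log N}$. In model (B), FI-BO with Schedule II has $R_T\le T^{0.7}$ with probability at least $1-\delta$.*

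**Why randomness and adaptivity are needed.** The familiar device of hiding a function in a spherical cap (see [4]) shows that neither can be dropped.

**Proposition 8.** *Let $D=\mathbb B(1)$, let $d$ be large and let $T\le e^{d/16}$. For a unit vector $u$, put $\kappa_u(x)=\exp(-d^2(u^\top x)^2/2)$.*

*(a) For every algorithm there is a $u$ such that the function $f=\kappa_u(\cdot-u)$, which has RKHS norm one, gives $R_T\ge T/2$ with probability at least $1/2$.*

*(b) For every estimator $\tilde f$ based on $T$ non-adaptive queries there is a $u$ such that $f\sim\mathrm{GP}(0,\kappa_u)$ gives $\sup_D|\tilde f-f|\ge1/2$ with probability at least $1/2$.*

By the next section, Theorems 5(a) and 6 apply to these same kernels from $T=\mathrm{poly}(d)$ onward.

## 5 Examples

The condition $T\ge N^C$ involves $\gamma_T$. It follows from an explicit condition on the singular values $\lambda_{j1},\lambda_{j2},\dots$ of the matrices $M_j$ in (1).

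**Corollary 9.** *There are absolute constants $\theta,c,C'>0$ such that Theorems 5(a) and 6 apply whenever*
$$T\ge\Big(\frac{2dLB\,\Gamma}{w\delta}\Big)^{C'},\qquad\text{where }\Gamma=\sum_j\prod_i\big(1+c(\lambda_{ji}^{2\theta}+\lambda_{ji}^2)\big).$$

The same algorithm, with the same inputs, therefore handles all of the following.

- **Hidden subspace.** For an RBF kernel with length scale $\ell$ on an unknown $k$-dimensional subspace, $\Gamma\le(O(1+\ell^{-2}))^k$. The rank need not be known. At constant length scale, the required horizon is polynomial in $d$ even for $k=O(\log d)$.
- **Approximate subspace.** Suppose a single matrix $M$ has $k$ singular values equal to one, followed by $\lambda_{k+i}\le2^{-i}$. Then $\Gamma=e^{O(k+1)}$, although $M$ may have full rank. The regret has no term linear in $T$, which settles the under-fitting question of [2] for such priors.
- **Sums on unknown subspaces.** For $m$ equally weighted components of rank $k$ and length scale $\ell$, we have $w=1/m$ and $\Gamma\le m(O(1+\ell^{-2}))^k$. The subspaces may overlap or be nearly parallel, and $m$ may exceed $d$.
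- **Unknown frequencies.** For $m$ components with $M_j=0$, we have $\Gamma=m$. No separation between the frequencies is needed.

## 6 Conclusion

For spectral mixture priors, a small information gain can be exploited at polynomial cost in the dimension without knowing its source. For analytic stationary priors in general, we proved only a quasi-polynomial bound, and we do not know whether a polynomial one holds. Matérn kernels are not covered, and the dependence on $1/\delta$ is polynomial. Reducing the exponents and the computational cost is also open.

## Appendix

## A Feature Identification

### A.1 Proof of Lemma 1

Let $n=\lfloor T/s\rfloor\ge T/(2s)$ and $K_X=[\kappa(u-v)]_{u,v\in X}$. Among the sets $X\subseteq E$ with $|X|\le s$, choose one that maximizes $\det(ne^{-2}K_X)$. The empty set has value one.

Querying each point of $X$ exactly $n$ times uses at most $T$ queries. Hence
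$$e^{2|X|}\le\det(nK_X)\le\det(I+nK_X)\le e^{2\gamma_T},$$
and $|X|<s$.

Define $a_u(x)$ by orthogonal projection, and let $x\notin X$. Adding $x$ to $X$ multiplies the objective by $ne^{-2}\|P_x\|^2$, so $\|P_x\|^2\le e^2/n\le15s/T$. Replacing $u$ by $x$ multiplies it by at least $a_u(x)^2$, so $|a_u(x)|\le1$. Both bounds are trivial for $x\in X$. ∎

### A.2 Proof of Lemma 2

We may assume $b\ne0$. The function $\kappa_b(x)=\langle\phi_x,b\rangle$ is even.

In model (B), write $f=f_0+\zeta\kappa_b$ with $\zeta=Z(b)/\|b\|^2$. Then $f_0$ is uncorrelated with $\zeta$, hence independent of it, and $\operatorname{Var}\zeta\ge1$. In model (S), the same decomposition holds with $f_0=g$. In both cases the density of $\zeta$ is at most $B$.

Condition on $f_0$. Then $H=H_0+\zeta K$, where $H_0$ is symmetric and $K=[\kappa_b(x-y)]$ is the Gram matrix of the $\phi_x$ in the real Hilbert space $L^2(b\rho;\mathbb C)$.

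Put $\beta=32Bs^2\tau/\delta'$ and $\ell=\delta'/(4Bs)$. Call $t\in\mathbb R$ *bad* if some $p$ satisfies
$$\|p\|_1\le1,\qquad\|(H_0+tK)p\|_\infty\le\tau,\qquad p^\top Kp\ge\beta.$$
The bad set is closed. Suppose it contains $2s$ values $t_i$ at mutual distance at least $\ell$, with witnesses $p_i$. By symmetry of $H_0$ and $K$,
$$(t_i-t_j)\,p_j^\top Kp_i=p_j^\top(H_0+t_iK)p_i-p_i^\top(H_0+t_jK)p_j.$$
Thus $|p_j^\top Kp_i|\le2\tau/\ell=\beta/(4s)$ for $i\ne j$. It follows that the Gram matrix of the $2s$ vectors $\psi_i=\sum_xp_{i,x}\phi_x$ has all its eigenvalues at least $\beta/2$. Consequently, their squared distances to any subspace of dimension at most $s$ sum to at least $s\beta/2$.

On the other hand, the scheme of Lemma 1 has $|P_x|\le s$ pointwise, so
$$\int|P_x|^2b\,d\rho\le s\|P_x\|\,\|b\|\le4s^{3/2}T^{-1/2}.$$
Since $\|p_i\|_1\le1$, the same quantity bounds the squared distance from each $\psi_i$ to $\operatorname{span}\{\phi_u:u\in X\}$. Hence $\beta\le16s^{3/2}T^{-1/2}$, which contradicts $\tau\ge T^{-1/2}$.

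The bad set is therefore covered by fewer than $2s$ intervals of length $2\ell$. It contains $\zeta$ with probability at most $4s\ell B=\delta'$. ∎

### A.3 Proof of Lemma 3

**Paths in the grid.** Let $S$ consist of $0$ and the vectors $\pm2^ah\,\mathbf e_i$, where $\mathbf e_i$ is a coordinate vector and $a$ is an integer with $0\le a\le\log_2(1/h)$. Put $m=(8d+1)d(1+\log_2(1/h))$.

Call a sequence of at most $m$ elements of $S$ *admissible* if every sum of consecutive terms lies in $G_r$. Let $\mathcal R$ be the set of total sums of admissible sequences. We claim that
$$G_{r/2}\subseteq\mathcal R,\qquad\text{and each point of }G_{4r}\text{ is a sum of ten points of }G_{r/2}.\tag{2}$$
In proving this we use that $h/r\le4/T$ is smaller than any fixed power of $1/(2d)$.

The binary digits of the coordinates of a lattice vector $y\in\mathbb B(1)$ give a sequence in $S$ with sum $y$. All its sub-sums have norm at most $|y|$.

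Given $x\in G_{r/2}$, round $x/(8d)$ coordinatewise toward zero to a lattice vector $y$, and put $z=x-8dy$. Then $|y|\le r/(16d)$ and $|z|\le8d^{3/2}h$. Concatenate $8d$ copies of the sequence for $y$ and one copy of the sequence for $z$. Every sum of consecutive terms lies within
$$2|y|+16d^{3/2}h\le r/(2d)$$
of the segment $[0,x]\subseteq(r/2)D$. Since $\mathbb B(r/(2d))\subseteq(r/2)D$, the sequence is admissible.

Given $x\in G_{4r}$, round $x/9$ to a lattice vector $y$. Since $h\sqrt d\le r/(18d)$, both $y$ and $x-9y$ lie in $G_{r/2}$. This proves (2).

**Defects.** The *defects* of the scheme are $P_0=1-\hat\phi_0$ and the functions
$$Q_{x,v}=P_{x+v}-\phi_vP_x=\phi_v\hat\phi_x-\hat\phi_{x+v}\qquad(v\in S,\ \ x,x+v\in G_r).$$
Let $\Delta(\omega)$ be the largest modulus of a defect at $\omega$.

Every defect is a real linear combination of the $\phi_y$ with $y\in Y=(X+S)\cup\{0\}$. In particular, $\Delta$ is continuous and even. Also $|Y|=O(ds\log T)$ when $|X|<s$.

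Let $\psi_1,\psi_2,\dots$ be an orthonormal basis of the complex span of $\{\phi_y:y\in Y\}$ in $L^2(\nu)$. Each defect $Q$ satisfies
$$|Q|^2\le\|Q\|_{L^2(\nu)}^2\sum_i|\psi_i|^2\quad\nu\text{-a.e.},\qquad\|Q\|_{L^2(\nu)}\le2\max_x\|P_x\|_{L^2(\nu)}.$$
There are finitely many defects, so $\int\Delta^2d\nu\le4|Y|\max_x\int|P_x|^2d\nu$. This is claim 3.

**Raising the error to a power.** For $x\in\mathcal R$, fix an admissible sequence $v_1,\dots,v_{m'}$ with partial sums $x_0=0,x_1,\dots,x_{m'}=x$. Put $Q_0=P_0$ and $Q_l=Q_{x_{l-1},v_l}$. Iterating the identity $P_{x_l}=\phi_{v_l}P_{x_{l-1}}+Q_l$ gives
$$\phi_x=\hat\phi_x+\sum_{l=0}^{m'}\phi_{x-x_l}Q_l.\tag{3}$$
A suffix of an admissible sequence is admissible, so $x-x_l\in\mathcal R$. We can therefore define
$$u_x^{(0)}=0,\qquad u_x^{(n+1)}=\hat\phi_x+\sum_{l=0}^{m'}u_{x-x_l}^{(n)}Q_l.$$
By (3) and induction, $|\phi_x-u_x^{(n)}|\le((m+1)\Delta)^n$ pointwise. Moreover, $u_x^{(n)}$ is a real combination of the $\phi_y$ with $y$ in the $n$-fold sumset of $Y$.

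Write each $x\in G_{4r}$ as a sum of ten points of $\mathcal R$, using (2), and multiply the ten corresponding functions $u^{(12)}$. The product has the form $\sum_yc_y(x)\phi_y$, with real coefficients and with $y$ in the 120-fold sumset of $Y$. Let $V$ be the span of the constant function and the functions $x\mapsto c_y(x)$. Then $\dim V\le|Y|^{120}+1$, which is claim 1.

Put $\epsilon=((m+1)\Delta(\omega))^{12}$. If $\epsilon\le1$, then for all $x\in G_{4r}$,
$$\Big|e_\omega(x)-\sum_yc_y(x)e^{i\omega^\top y}\Big|\le(1+\epsilon)^{10}-1\le2^{10}\epsilon.$$
If $\epsilon>1$, the zero function is within $\epsilon$ of $e_\omega$. This proves claim 2. ∎

### A.4 Proof of Lemma 4

We use Nelson's inequality [22] in the following form. If $z$ and $z'$ are jointly Gaussian standard vectors with cross-covariance $I/7$, then $\|\mathbb E[u(z')\mid z]\|_{50}\le\|u(z')\|_2$ for every $u$.

Consider one component $\nu=\mathcal N(\mu,\Sigma)$. Let $z,y_1,\dots,y_7$ be independent standard Gaussian vectors, and let $\bar y$ be the mean of the $y_i$. Put
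$$z_i=z/7+\sqrt{8/7}\,(y_i-\bar y).$$
Each $z_i$ is standard Gaussian and has cross-covariance $I/7$ with $z$. Also $\sum_iz_i=z$.

Let $\omega_i=\pm\mu+\Sigma^{1/2}z_i$, with four plus signs and three minus signs. Then $\omega=\sum_i\omega_i=\mu+\Sigma^{1/2}z$ has law $\nu$. Since $\Omega$ is symmetric, $\mathbb P(\omega_i\notin\Omega)=\nu(\Omega^c)$ for every $i$.

The set $\Omega^+$ is $\sigma$-compact, hence Borel. If $\omega\notin\Omega^+$, then some $\omega_i$ lies outside $\Omega$, whatever the values of $y_1,\dots,y_7$. In that case $\mathbb P(\omega_i\notin\Omega\mid z)\ge1/7$ for some $i$. Markov's and Nelson's inequalities now give
$$\nu(\mathbb R^d\setminus\Omega^+)\le7\cdot7^{50}\,\nu(\Omega^c)^{25}.$$
Finally, use $\nu(\Omega^c)\le\rho(\Omega^c)/w$ and sum over the components with their weights. ∎

### A.5 Two auxiliary lemmas

**Lemma 10.** *Suppose that $\operatorname{dist}(f,V)\le\epsilon$ on $E$, and put $n_0=8n\alpha^{-2}\log(2|G|T)$. Then $\mathrm{Fit}(E,V,\alpha)$ makes between $n_0$ and $n_0+n^2$ queries. Conditionally on $f$ and the past, its error on $E$ is at most $(1+\sqrt n)\epsilon+\alpha/2$ with probability at least $1-1/T$.*

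**Proof.** By the Kiefer–Wolfowitz theorem [24, Theorem 21.1], we may choose $\pi$ with at most $n^2$ support points, so that an $L^2(\pi)$-orthonormal basis of $V$ satisfies $\sum_i\psi_i(x)^2\le n$ on $E$.

The estimate at $x$ gives the sample mean at $y$ the weight $\pi(y)k(x,y)$, where $k(x,y)=\sum_i\psi_i(x)\psi_i(y)$. We have $\sum_y\pi(y)k(x,y)^2\le n$. Hence the bias is at most $(1+\sqrt n)\epsilon$ and the variance is at most $n/n_0$. A Gaussian tail bound and a union bound over $E$ complete the proof. ∎

**Lemma 11.** *With probability at least $1-\delta/4$, there is $\xi\in\mathcal L$ such that $f^\flat(x)=\langle\phi_x,\xi\rangle$ satisfies*
$$\|\xi\|\lesssim1,\qquad\max_G|f-f^\flat|\lesssim T^{-1/2},$$
*and the value of $f$ at any point of $D$ is within $1/T$ of its value at a nearest point of $G$.*

*In model (S), we can take $f^\flat=f$. In model (B), we also have $|\xi|\lesssim b_*$ pointwise, for a deterministic $b_*\ge0$ with $\|b_*\|\le1$.*

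**Proof.** For $x\in D$, rounding $(1-d^{3/2}h)x$ gives a point of $G$ within distance $\epsilon=2d^{3/2}h\lesssim T^{-2}$ of $x$. Analyticity gives $\|\phi_x-\phi_y\|\le2L|x-y|$. In model (S), the RKHS norm of $f$ is at most $B+|\zeta|$, and all the claims follow.

In model (B), apply Lemma 1 to $G$, and let $(\psi_i)$ be an orthonormal basis of $\operatorname{span}\{\phi_u:u\in X\}$. Put
$$\xi=\sum_iZ(\psi_i)\psi_i,\qquad b_*=\Big(\frac1s\sum_i|\psi_i|^2\Big)^{1/2}.$$
Then $\mathbb E\|\xi\|^2\le s$, $\|b_*\|\le1$ and $|\xi|\le\sqrt s\,\|\xi\|\,b_*$.

Since $f(x)-f^\flat(x)=Z(P_x)$, we have $\mathbb E\max_G|f-f^\flat|\lesssim T^{-1/2}$. Dudley's entropy bound gives
$$\mathbb E\sup_{x,y\in D,\ |x-y|\le\epsilon}|f(x)-f(y)|=O\big(L\epsilon\sqrt{d\log(2/\epsilon)}\big)\lesssim T^{-2}.$$
Apply Markov's inequality to these three expectations. ∎

### A.6 Proof of Theorem 5

Under either schedule, taking $C$ large makes each factor $N^c$ below at most $\min\{\Lambda/2,T^{1/1000}\}$. None of the exponents $c$ depends on $j$.

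Take $b\equiv1$ for Schedule I and $b=b_*$ for Schedule II. We work on the intersection of the following events:

- the event of Lemma 11;
- for every $j<J$, the event of Lemma 2 with $E=G_{r_j/2}$, $\tau=2\Lambda\eta_j$ and $\delta'=\delta/(4J)$;
- the event of Lemma 10 for every completed call to Fit, in both stages.

The sets $E$, the thresholds $\tau$ and the function $b$ are deterministic, as Lemma 2 requires. A call to Fit with $\alpha<T^{-1/2}$ cannot be completed, so there are $O(\log T)$ calls. The intersection therefore has probability at least $1-3\delta/4$.

We prove by induction that
$$\max_{G_{r_j}}|\tilde f_j-f|\le\eta_j.\tag{4}$$

**Base case.** Analyticity gives $\int|\omega|^{2q}d\rho\le2(2q)!\,L^{2q}$. Taylor's theorem for $e^{it}$ then shows that on $G_{r_0}$,
$$\operatorname{dist}(f^\flat,V_0)\le\sqrt2\,\|\xi\|\,(2Lr_0)^q\lesssim1/T.$$
For Schedule II, the last step uses $2L\le2^{J/2}$ and $500J^2\ge\log_2T$.

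We have $\dim V_0=1$ under Schedule I, and $\dim V_0\le(d+1)^q\le T^{1/100}$ under Schedule II. Lemmas 10 and 11 give (4) for $j=0$.

**The selected scheme is small and accurate.** Assume (4) for some $j<J$. For the scheme of Lemma 1 on $E=G_{r_j/2}$,
$$\Big|(f^\flat)^e(x-y)-\sum_ua_u(x)(f^\flat)^e(u-y)\Big|=\big|\langle\operatorname{Re}(\phi_{-y}P_x),\xi\rangle\big|\lesssim T^{-1/2}.$$
Replacing $f^\flat$ by $\tilde f_j$ changes the left side by at most $s\max_{G_{r_j}}|\tilde f_j-f^\flat|\lesssim\eta_j$. This scheme therefore $\Lambda\eta_j$-fits $\tilde f_j$. Hence the selected scheme has size less than $s$, and $\dim V_{j+1}\le(\dim V)^7\lesssim1$.

From now on, $a_u$ and $P_x$ refer to the selected scheme. The vector $p=(\mathbf 1_x-\sum_ua_u(x)\mathbf 1_u)/s$ satisfies $\|p\|_1\le1$ and, by (4), $\|Hp\|_\infty\le2\Lambda\eta_j$. Lemma 2 gives $\int|P_x|^2b\,d\rho\lesssim\Lambda\eta_j$ for all $x$. By Lemma 3,
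$$\int\Delta^2\,b\,d\rho\lesssim\Lambda\eta_j.\tag{5}$$

The distance to a subspace is a seminorm, and $f^\flat=\operatorname{Re}\int e_\omega\,\overline{\xi(\omega)}\,d\rho$. Hence, on $G_{r_{j+1}}$,
$$\operatorname{dist}(f^\flat,V_{j+1})\le\int|\xi(\omega)|\operatorname{dist}(e_\omega,V_{j+1}+iV_{j+1})\,\rho(d\omega).\tag{6}$$
The distance inside the integral never exceeds one.

**Inductive step for Schedule II.** Since $V\subseteq V^7$, the distance inside the integral is $\lesssim\min\{1,\Delta^{12}\}\le\Delta^2$. Using $|\xi|\lesssim b$, together with (5), (6) and Lemma 11, we get $\operatorname{dist}(f,V_{j+1})\lesssim\Lambda\eta_j$. By Lemma 10, the next error is at most
$$N^c\Lambda\eta_j+\eta_{j+1}/2\le\eta_{j+1}.$$

**Inductive step for Schedule I.** Put $\eta=T^{-1/5}$, so that $\Lambda\eta_j=\eta^{3/4}$. Let $\Omega=\{\omega:\Delta(\omega)\le\eta^{1/4}\}$, a closed symmetric set. By (5) and Markov's inequality, $\rho(\Omega^c)\lesssim\eta^{1/4}$. Lemma 4 gives $\rho(\mathbb R^d\setminus\Omega^+)\lesssim\eta^{25/4}$.

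For $\omega\in\Omega$, Lemma 3 gives $\operatorname{dist}(e_\omega,V+iV)\lesssim\eta^3$. Multiplying seven approximants, we get $\operatorname{dist}(e_\omega,V^7+iV^7)\lesssim\eta^3$ for every $\omega\in\Omega^+$. Now (6) and the Cauchy–Schwarz inequality give
$$\operatorname{dist}(f^\flat,V_{j+1})\lesssim\eta^3+\eta^{25/8}\lesssim T^{-3/5}.\tag{7}$$
By Lemmas 10 and 11, the next error is at most $N^cT^{-1/2}+\eta/2\le\eta$. This completes the induction.

**Conclusion.** By Lemma 10, the first stage makes $\lesssim T^{2/5}$ queries under Schedule I and $\lesssim T^{2/3+1/100}$ queries under Schedule II. In the second case, $\eta_J=2^{2J^2}T^{-1/3}\le T^{1/50-1/3}$. Passing from $G$ to $D$ adds at most $1/T$ to the error. ∎

## B Regret Bounds

### B.1 The function near its maximum

Let $x^\circ$ maximize $f$ on $G$, with ties broken in a fixed order. The *gap* of $x\in G$ is $f(x^\circ)-f(x)$.

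**Lemma 12.** *In model (B), $\dim W_i=O((d\log T)^2)$. If $\kappa$ is a spectral mixture, then with probability at least $1-\delta/4$ the following holds for all $i\le\log_2T$: if every point of $\mathcal X_i$ has gap at most $8\alpha_i$, then on $\mathcal X_i$,*
$$\operatorname{dist}(f,W_i)\lesssim\alpha_i^{3/2}.\tag{8}$$

**Proof.** The $2^n$ subset sums of $v_1,\dots,v_n$ are distinct points of $[-2n,2n]^d\cap h\mathbb Z^d$. Thus $2^n\le(4n/h+1)^d$. This gives $n=O(d\log T)$ and the bound on the dimension.

*Near-optimal points are close.* Let $\varrho$ be the maximum of $\|\phi_x-\phi_{x^\circ}\|$ over the points of gap at most $\alpha$, and let $x'$ attain it. Put $\mathsf m=\mathbb E\max_Gf\le\sqrt{2\log|G|}$. For an independent copy $f'$ of $f$ and $t>0$,
$$\max_G(f+tf')\ge f(x^\circ)-\alpha+t\max\{f'(x^\circ),f'(x')\}.$$
Taking expectations gives $\sqrt{1+t^2}\,\mathsf m\ge\mathsf m-\alpha+t\,\mathbb E\varrho/\sqrt{2\pi}$. With $t=\sqrt\alpha$, we obtain
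$$\mathbb E\varrho\le\sqrt{2\pi\alpha}\,(1+\mathsf m/2).\tag{9}$$
Apply Markov's inequality at each of the deterministic levels $\alpha=8\alpha_i$. With probability at least $1-\delta/8$, for all $i\le\log_2T$, every difference $v$ of two points of gap at most $8\alpha_i$ satisfies $\|\phi_v-1\|\lesssim\sqrt{\alpha_i}$.

*Their phases are small.* Let $\vartheta_v(\omega)\in(-\pi,\pi]$ be $\omega^\top v$ reduced modulo $2\pi$. Under one mixture component, $\omega^\top v$ is distributed modulo $2\pi$ as $a+\varsigma z$, where $|a|\le\pi$, $\varsigma\ge0$ and $z\sim\mathcal N(0,1)$.

Since $|\vartheta_v|\le\min\{\pi,|a|+\varsigma|z|\}$, its $L^6$ norm under this component is $O(|a|+\min\{\varsigma,1\})$. On the other hand, for an absolute constant $c_0>0$,
$$\|\phi_v-1\|^2/w\ge2(1-e^{-\varsigma^2/2}\cos a)\ge c_0\big(a^2+\min\{\varsigma^2,1\}\big).$$
Hence $\|\vartheta_v\|_{L^6(\rho)}=O(\|\phi_v-1\|/\sqrt w)$.

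*Taylor expansion.* For $x\in\mathcal X_i$, put $\Theta=\sum_l\sigma_l(x)\vartheta_{v_l}$. Then $\phi_x=\phi_{x_0}e^{i\Theta}$, so
$$f(x)=Z\big(\phi_{x_0}(1+i\Theta-\Theta^2/2)\big)+Z(u),\qquad\|u\|\le\|\Theta\|_{L^6(\rho)}^3\lesssim\alpha_i^{3/2}.$$
The first term is a quadratic polynomial in $\sigma(x)$.

The remainder $u$ is determined by the tuple $(x_0,v_1,\dots,v_n,\sigma)$. This tuple ranges over a deterministic finite set whose cardinality has logarithm $\lesssim1$. By a union bound, $|Z(u)|\lesssim\|u\|$ for all tuples simultaneously, with probability at least $1-\delta/8$. This proves (8). ∎

### B.2 Proof of Theorem 6

We work on the event of Appendix A.6 and, in model (B), also on the event of Lemma 12. Their intersection has probability at least $1-\delta$.

By Lemma 11, $\max_G|f|\lesssim1$. The first stage therefore has regret $\lesssim T^{2/5}$, which is at most $\sqrt T$. Comparing with $x^\circ$ instead of a maximizer over $D$ costs at most one in total.

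Suppose that $x^\circ\in\mathcal X_{i-1}$ and that $\hat f_{i-1}$ has error at most $\alpha_{i-1}$ on $\mathcal X_{i-1}$. By (4), this holds for $i=1$. Then $x^\circ\in\mathcal X_i$, and every point of $\mathcal X_i$ has gap at most $4\alpha_{i-1}=8\alpha_i$.

If phase $i$ is completed, then $T^{-1/2}\le\alpha_i\le T^{-1/5}$. Using (8) in model (B) and (7) in model (S), we get
$$\operatorname{dist}(f,W_i)\lesssim T^{-1/10}\alpha_i.$$
Since $\dim W_i\lesssim1$, Lemma 10 shows that $\hat f_i$ has error at most $\alpha_i$. By induction, the gap bound holds in every phase that is started.

Let $\bar n\lesssim1$ bound the dimensions of all the $W_i$. Since $\bar n^2\le\alpha_i^{-2}$, phase $i$ makes $O(\bar nd\log T/\alpha_i^2)$ queries.

Put $\alpha_*=\sqrt{\bar nd\log T/T}$. The phases with $\alpha_i\ge\alpha_*$ have total regret $O(\bar nd\log T/\alpha_*)$, by a geometric sum. The remaining phases have total regret at most $8\alpha_*T$. Therefore
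$$R_T=O\big(\sqrt{\bar n\,d\,T\log T}\big).$$
In model (B), Lemma 12 gives $\bar n=O((d\log T)^2)$. In model (S), Lemma 3 gives $\bar n\le(2ds\log T)^{7c}$. ∎

### B.3 Proof of Theorem 7

On the event of Appendix A.6, the first stage has regret $\lesssim T^{0.68}$. By Theorem 5(b), each later round has regret at most $2T^{-0.31}$. The total is at most $T^{0.7}$. ∎

## C Examples and Lower Bounds

### C.1 Proof of Corollary 9

Consider one matrix $M$ with singular values $\lambda_i$. Let $z_i$ be the coordinates of $Mx$ in its left singular basis, so that $|z_i|\le\lambda_i$ on $D$. Then
$$e^{-|M(x-x')|^2/2}=\sum_{\mathbf n}\psi_{\mathbf n}(x)\psi_{\mathbf n}(x'),\qquad\psi_{\mathbf n}(x)=\prod_i\frac{e^{-z_i^2/2}z_i^{n_i}}{\sqrt{n_i!}},$$
where $\mathbf n$ ranges over multi-indices. Each factor of $\psi_{\mathbf n}^2$ is a Poisson probability, so for $\theta\in(0,1]$,
$$\sum_{\mathbf n}\sup_D|\psi_{\mathbf n}|^{2\theta}\le\prod_i\sum_{n\ge0}\min\{1,\lambda_i^{2n}/n!\}^\theta\le\prod_i\big(1+c_\theta(\lambda_i^{2\theta}+\lambda_i^2)\big).$$
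For $\lambda_i\le1$, the last step follows by factoring $\lambda_i^{2\theta}$ out of the terms with $n\ge1$. For $\lambda_i>1$, it follows because the terms with $n\ge6\lambda_i^2$ are at most $2^{-n\theta}$.

Multiplying the features of each $M_j$ by $\sqrt{w_j}\cos(\mu_j^\top x)$ and by $\sqrt{w_j}\sin(\mu_j^\top x)$ gives a feature expansion of the kernel (1). Hadamard's inequality in feature space and the bound $\log(1+t)\le t^\theta/\theta$ yield
$$\gamma_T\le\tfrac12\sum_\psi\log\big(1+T\sup_D\psi^2\big)\le T^\theta\,\Gamma/\theta.$$
Take $\theta=1/(2C)$. Then $\gamma_T^C\le T$ as soon as $T\ge(2C\Gamma)^{2C}$. For large $C'$, the hypothesis of the corollary implies this inequality. It also makes every other entry in the definition of $N$ at most $T^{1/C}$. ∎

### C.2 Proof of Proposition 8

For a uniformly random unit vector $u$ and a fixed $x\in D$, we have $\mathbb P(u^\top x>1/2)\le e^{-d/8}$. Consider any $T$ random queries whose law does not depend on $u$. By averaging, there is a $u$ for which they all avoid the cap $\{x:u^\top x>1/2\}$ with probability at least $1-e^{-d/16}$.

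(a) Choose $u$ in this way for the run of the algorithm on the zero function. We have $f(u)=1$, and $0\le f\le e^{-d^2/8}$ outside the cap. Let $f'$ equal $f$ outside the cap and zero inside it.

The probability of ever entering the cap is the same under $f$ and $f'$. The Kullback–Leibler divergence between the runs on $f'$ and on zero is at most $Te^{-d^2/4}/2$. By Pinsker's inequality, the run on $f$ avoids the cap with probability $1-o(1)$. On that event, $R_T\ge T/2$.

(b) Choose $u$ in the same way for the non-adaptive design. When the design avoids the cap, each observation has covariance at most $e^{-d^2/8}$ with $f(u)$. The covariance matrix of the observations dominates $I$, so the posterior variance of $f(u)$ is at least $1-Te^{-d^2/4}$.

Any estimator therefore errs by at least $1/2$ at $u$ with probability at least $\mathbb P(|\mathcal N(0,1)|\ge1/2)-o(1)$, which exceeds $1/2$ for large $d$. ∎
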